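# How much dependence do location- and scale-free tail procedures tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodionov proposed a scale-free and a location- and scale-free procedure for choosing between tail models, both calibrated for independent data. We ask whether the additional invariance changes the amount of serial dependence under which the calibration stays correct, and show that it does. Let the data have a Gaussian copula whose correlations tend to zero, however slowly and irregularly, and whose long-range correlations are bounded by $\rho_n\gg1/\ln n$. The scale-free statistic built on $k$ upper order statistics keeps its normal limit if $k\rho_n^2\to0$. For Weibull tails, the location- and scale-free statistic keeps its limit if merely $k\rho_n^4\to0$. Neither exponent can be increased.

## 1 Introduction

Inference on distribution tails is mostly developed for independent samples and then applied to hydrological, climatological or financial records, which may have long memory. The usual justification is that the extremes of the record are nearly independent. Rodionov [1], for instance, estimates the extremal index of two precipitation series before applying his model selection procedure to them. His statistics, however, ignore the scale of the data, or both location and scale. If dependence mainly shifts and stretches the upper part of the sample, they may not need nearly independent extremes at all. This article determines how far that is true.

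Write $\overline F=1-F$, let $u_F(t)=F^{\leftarrow}(1-1/t)$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered observations. For a cdf $F_0$ separating two tail models, and with $u_0=u_{F_0}$, the statistics of [1] are

$$\tilde R_{k,n}=\ln\frac kn-\frac1k\sum_{i=n-k+1}^n\ln\overline F_0\Big(u_0(\tfrac nk)\frac{X_{(i)}}{X_{(n-k)}}\Big),$$

$$\widehat R_{k,n}=\ln\frac kn-\frac1k\sum_{i=n-k+1}^n\ln\overline F_0\Big(u_0(\tfrac nk)+\frac{X_{(i)}-X_{(n-k)}}{X_{(n-k)}-X_{(n-2k)}}\big(u_0(\tfrac nk)-u_0(\tfrac n{2k})\big)\Big).$$

Suppose the data are i.i.d. with a cdf $F_0$ satisfying the von Mises condition with extreme value index $\gamma$. By [1, Theorems 2 and 5], $\sqrt k(\tilde R_{k,n}-1)$ and $\sqrt k(\widehat R_{k,n}-1)$ then have centred normal limits with variances $1$ and

$$\sigma^2(\gamma)=1+\frac{\gamma^2}{2(1+\gamma)^2(2^\gamma-1)^2},\qquad \sigma^2(0)=1+\frac1{2\ln^22}.$$

These limits fix the critical values of the two procedures. We find the ranges of $k$ in which they survive strong Gaussian dependence. For Weibull tails the range for $\widehat R_{k,n}$ is the square of that for $\tilde R_{k,n}$.

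Section 2 reviews earlier work. Section 3.1 gives the assumptions, Sections 3.2 and 3.3 treat the two procedures, and Section 3.4 shows that the restrictions on $k$ are sharp. The proofs are collected in Section 4.

## 2 Earlier results for dependent data

Limit theorems for intermediate order statistics of time series usually assume mixing and anti-clustering conditions [2, 3], which exclude long memory. Kulik and Soulier [4] found that in long memory stochastic volatility models a random threshold removes the effect of the memory. They left open whether this happens for subordinated Gaussian sequences. Scheffel, Oesting and Stupfler [5] treat linear processes with polynomially decaying coefficients, at thresholds low enough for the memory to dominate. They also observe that a random threshold reduces the leading long memory term.

For a stationary Gaussian sequence with correlation function $r$, the maximum behaves as under independence if Berman's condition $r(n)\ln n\to0$ holds [6, 7]. If $r(n)\ln n\to\infty$ and $r$ is convex and sufficiently regular, the maximum is asymptotically normal [8]. Invariance is known to help here. Mittal [9] obtained the i.i.d. limit for the difference between the maxima of a sample and a subsample when $r$ is convex. McCormick [10] obtained the Gumbel limit for the studentized maximum when $n^{-1}\ln n\sum_{j\le n}|r(j)-r(n)|\to0$. Under such assumptions the long-range dependence is essentially one common Gaussian factor. We assume only a bound on the correlations, and we let $k$ grow.

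The idea closest to ours comes from the central part of the sample. There, estimating location and scale can remove the leading Hermite terms of a long memory empirical process [11, 12], and a high Hermite rank restores asymptotic normality [13]. This argument does not transfer directly to extremes beyond Berman's condition, because the number of exceedances of a deterministic level is then not concentrated near its mean. We replace it by a smoothness estimate for the factorial moment densities of the sample, seen from a smoothed random threshold (Lemma 7).

## 3 Asymptotic results

All cdfs below are continuous with infinite right endpoint. We observe

$$X_i=F^{\leftarrow}(\Phi(\xi_i)),\qquad i=1,\dots,n,$$

where $\Phi$ is the standard normal cdf and $(\xi_1,\dots,\xi_n)$ is a Gaussian vector with standard marginals. Its correlations $r_{ij}$ may depend on $n$. Throughout,

$$k=k(n)\to\infty,\qquad \ln k=o(\ln n).\tag{1}$$

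### 3.1 Conditions. Examples

**Condition 1.** There is a nonincreasing sequence $\bar r(j)\to0$, not depending on $n$, such that $\bar r(1)<1$ and $|r_{ij}|\le\bar r(|i-j|)$ for $i\ne j$.

Every stationary sequence with $r(j)\to0$ satisfies Condition 1. We measure long-range dependence by

$$\rho_n=\max_{|i-j|\ge\sqrt n}|r_{ij}|,\qquad \Delta_n=\rho_n+\sqrt{\rho_n/\ln n}.$$

Thus $\Delta_n\sim\rho_n$ in the strongly dependent case $\rho_n\ln n\to\infty$.

The next condition is a smooth version of de Valk's tail model [14]; see also [1, Section 2].

**Condition 2.** The function $V(x)=\ln u_0(e^x)$ is eventually three times continuously differentiable with $V'>0$. For some $\gamma,\vartheta\ge0$, as $x\to\infty$,

$$V'(x)\to\gamma,\qquad \frac{xV''(x)}{V'(x)}\to\vartheta-1,\qquad \frac{x^2V'''(x)}{V'(x)}=O(1).$$

Here $\gamma$ is the extreme value index of $F_0$. Put

$$A_n=V'(\ln n)+1/\ln n .$$

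Note that $A_n\to0$ exactly when $\gamma=0$.

**Example 1.** Condition 2 holds in the following cases.

- For Weibull tails, $V(x)=\theta\ln x$ and $A_n\asymp1/\ln n$.
- For the separating cdf $1-\exp\{-\exp(b\sqrt{\ln x})\}$ recommended in [1], $V(x)=(\ln x/b)^2$ and $A_n\asymp\ln\ln n/\ln n$.
- For log-Weibull tails, $V(x)=x^\vartheta$ with $0<\vartheta<1$, and $A_n\asymp(\ln n)^{\vartheta-1}$.
- For Pareto tails, $V(x)=\gamma x$ and $A_n\asymp1$.

### 3.2 Scale-free model selection

**Theorem 1.** *Let $F=F_0$ and assume (1) and Conditions 1 and 2. If*

$$\sqrt k\,\Delta_n\to0,\tag{2}$$

*then $\sqrt k(\tilde R_{k,n}-1)\xrightarrow{d}N(0,1)$.*

Recall from [1] that $C_\delta(H,G)$ means $u_H(c^{1+\delta}t)/u_H(t)\le u_G(ct)/u_G(t)$ for all $t>t_0$ and $c>1$. The scale-free procedure selects the heavier model when $\sqrt k(\tilde R_{k,n}-1)>\Phi^{-1}(1-\alpha)$.

**Corollary 2.** *Assume (1), (2) and Conditions 1 and 2. The probability that this procedure selects the heavier model has upper limit at most $\alpha$ if $C_0(F,F_0)$ holds. It tends to $1$ if $C_\delta(F_0,F)$ holds for some $\delta>0$.*

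### 3.3 Location- and scale-free model selection

The following is our main result.

**Theorem 3.** *Let $F=F_0$ and assume (1) and Conditions 1 and 2. If*

$$\sqrt k\,\Delta_n(\Delta_n+A_n)\to0,\tag{3}$$

*then $\sqrt k(\widehat R_{k,n}-1)\xrightarrow{d}N(0,\sigma^2(\gamma))$.*

For $\gamma>0$, conditions (2) and (3) are equivalent. For $\gamma=0$, the extra factor in (3) tends to zero.

**Corollary 4.** *Assume (1), (3) and Conditions 1 and 2. If $u_F\circ u_0^{\leftarrow}$ is eventually concave, then*

$$\limsup_{n\to\infty}P\big(\sqrt k(\widehat R_{k,n}-1)>\sigma(\gamma)\Phi^{-1}(1-\alpha)\big)\le\alpha .$$

### 3.4 The admissible range of $k$

Suppose $\rho_n\ln n\to\infty$. Then (2) reads $k\rho_n^2\to0$. If also $A_n=o(\rho_n)$, which is automatic for Weibull tails, then (3) reads $k\rho_n^4\to0$. Both thresholds are sharp.

**Theorem 5.** *Let $F=F_0$ satisfy Condition 2. Let $k\to\infty$ and $\rho=\rho(n)\in(0,1)$ satisfy $\rho\ln n\to\infty$ and $\rho\ln k\to0$.*

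*(i) If $k\rho^2\to\infty$, there is a Gaussian array satisfying Condition 1, with $0\le r_{ij}\le\rho$ for $i\ne j$, for which $\sqrt k(\tilde R_{k,n}-1)\xrightarrow{P}-\infty$.*

*(ii) If $k\rho^4\to\infty$ and $A_n=o(\rho)$, there is such an array for which $\sqrt k(\widehat R_{k,n}-1)\xrightarrow{P}+\infty$.*

**Example 2.** Let $F_0$ be a Weibull cdf and $\rho_n\asymp(\ln n)^{-\beta}$. The calibration of the scale-free procedure is valid for $k=o((\ln n)^{\min(2\beta,1+\beta)})$. That of the location- and scale-free procedure is valid for $k=o((\ln n)^{\min(4\beta,3+\beta)})$. For $\beta<1$ both exponents are optimal. For $k$ between the two bounds, the array in Theorem 5(i) makes the first statistic diverge while the second keeps exactly its i.i.d. limit.

**Remark 1.** The arrays in Theorem 5 are not stationary. We do not know whether stationarity alone permits a larger range in Theorem 3. We also make no claim about the power of the location- and scale-free procedure.

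## 4 Proofs

### 4.1 Notation and the position of the threshold

Let $\Lambda=-\ln\overline\Phi$ and $\lambda=\Lambda'$. As $z\to\infty$,

$$\Lambda(z)\sim z^2/2,\qquad\lambda(z)\sim z,\qquad\lambda'(z)=\lambda(z)(\lambda(z)-z)=1+O(z^{-2}).$$

The variables $E_i=\Lambda(\xi_i)$ are standard exponential and almost surely distinct, and $X_i=u_F(e^{E_i})$. Put

$$s=\ln(n/k)\sim\ln n,\qquad u=\sqrt{2s},\qquad d=\ln2,\qquad \tau=E_{(n-k)},\qquad\zeta=\tau/s-1,$$

$$Z_i=E_{(n-i+1)}-\tau\ \ (i\le k),\qquad R=\frac1k\sum_{i\le k}Z_i,\qquad D=E_{(n-k)}-E_{(n-2k)}.$$

We drop the index $n$ from $\rho_n,\Delta_n,A_n$, and all estimates are for large $n$.

A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$. By (1), multiplying it by a power of $k$ or $u$ keeps it negligible. Indices $i\ne j$ are *close* if $|i-j|<\sqrt n$.

In Sections 4.1–4.3 we assume (1), Condition 1, and (2) or (3). Only the bound $|r_{ij}|\le\rho$ for $|i-j|\ge\sqrt n$ is used. Replacing $\rho$ by $\max(\rho,k^{-2})$ preserves (2) and (3), so we may assume $\rho\ge k^{-2}$.

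**Lemma 6.** *There is $\eta\in(0,1/10)$ with the following properties, where an index $j$ is called low if $\xi_j\le(1-\eta)u$.*

*(a) The expected number of close pairs containing no low index is negligible.*

*(b) $P(\xi_{(n-k)}\le(1-\eta')u)$ is negligible for every $\eta'>0$.*

*(c) $\zeta=O_P(\Delta+k^{-1/2}/s)$.*

*Proof.* Treat separately the finitely many lags with $\bar r>1/10$ and the remaining lags below $\sqrt n$. This gives

$$\sum_{i,j\text{ close}}\exp\Big(-\frac{(1-\eta)^2u^2}{1+|r_{ij}|}\Big)\le n^{1-\frac{2(1-\eta)^2}{1+\bar r(1)}+o(1)}+n^{\frac32-\frac{2(1-\eta)^2}{1.1}+o(1)},\tag{4}$$

which is negligible for small $\eta$. Since $P(\xi_i>z,\xi_j>z)\le e^{-z^2/(1+r_{ij})}$ for $z>0$, (a) follows.

We now use the normal comparison lemma [7, Theorem 4.2.1]. For Gaussian vectors $\xi,\xi'$ with standard marginals and correlations $r_{ij},r'_{ij}$, and with $m_{ij}=\max(|r_{ij}|,|r'_{ij}|)$, it states that

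$$P(\max\xi_i\le z)-P(\max\xi'_i\le z)\le\frac1{2\pi}\sum_{i<j}\frac{(r_{ij}-r'_{ij})_+}{(1-m_{ij}^2)^{1/2}}\,e^{-z^2/(1+m_{ij})}.$$

Take $4k$ disjoint blocks of $\lfloor n/4k\rfloor$ indices. If $\xi_{(n-k)}\le z$, then at least $3k$ block maxima are at most $z$. Apply Markov's inequality, and compare each block with the case $r'_{ij}\equiv\rho$. Only close pairs contribute to the sum, so (4) gives, uniformly in $z\ge(1-\eta)u$,

$$P(\xi_{(n-k)}\le z)\le\tfrac43P\big(\sqrt\rho\,W+\sqrt{1-\rho}\,W^*\le z\big)+O(n^{-c}).$$

Here $W$ is standard normal and $W^*$ is the maximum of $\lfloor n/4k\rfloor$ further independent standard normal variables. This implies (b).

Since $W^*=\Lambda^{-1}(s)+O_P(1/u)$, the same bound gives $(s-\tau)_+=O_P(1+\rho s)$. Also $P(\tau>s+x)\le e^{-x}$ by Markov's inequality. This proves (c) along subsequences on which $\rho s$ is bounded away from zero.

It remains to consider $\rho s\to0$. For $|x-s|\le1$, the number of $E_i$ above $x$ has mean $ke^{s-x}$. If $i\neq j$ are not close, the comparison lemma bounds the covariance of the two exceedance indicators by $C\rho s(k/n)^2$. With (a), the variance of the count is therefore $O(k+k^2\rho s)$. Chebyshev's inequality gives $\tau-s=O_P(k^{-1/2}+\sqrt{\rho s})$, which proves (c). ∎

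### 4.2 A smoothed threshold and a moment bound

Let

$$\chi(x)=\frac{c_0}{e^{-2x}+e^{-x/2}},\qquad\text{with $c_0$ chosen so that }\int\chi(x)e^{-x}dx=1.$$

The function $\chi'/\chi$ decreases from $2$ to $1/2$. Moreover $|\chi^{(p)}|\le C_p\chi$ for every $p$, and $\chi(x)\le c_0\min(e^x,e^{2x})$. For real $t$ put

$$x_j=u(\xi_j-t),\qquad y_j=\Lambda(\xi_j)-\Lambda(t),\qquad M(t)=\frac1k\sum_j\chi(x_j),\qquad M_1(t)=\frac1k\sum_j\chi'(x_j).$$

Choose $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge1/\ln k$, so slowly that the assumed relation (2) or (3) survives multiplication by $\varepsilon^{-4}$. Set

$$\kappa_0=1,\qquad\kappa_1=\varepsilon^{-2}\Delta+k^{-3/4},\qquad\kappa_2=\varepsilon^{-2}\Delta(\Delta+1/s)+k^{-3/4}.$$

Then $\kappa_2\le\kappa_1$ and

$$\sqrt k(\kappa_2+\kappa_1^2)\to0;\qquad\sqrt k\,\kappa_1\to0\ \text{ under (2)};\qquad\sqrt k\,A\kappa_1\to0\ \text{ under (3)}.\tag{5}$$

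Let $U$ be independent of $\xi$, with a $C^\infty$ density $\omega$ supported in $[0,1]$. Define the threshold $T$ by $M(T)=1+\varepsilon U$. Given $\xi$, it has density

$$w_t=u\varepsilon^{-1}\,\omega\big((M(t)-1)/\varepsilon\big)\,M_1(t).$$

Put $\bar w_t=u\varepsilon^{-1}\mathbf 1\{1\le M(t)\le1+\varepsilon\}$. Since $(\ln M)'\le-u/2$, we have $\int\bar w_t\,dt\le2$.

We first locate $T$. From $M(T)\le2$ we get $T\ge\xi_{(n-k)}-C/u$. In the other direction, $\mathbb EM(t)\le c_0k^{-1}\mathbb E\sum_je^{x_j}=c_0e^{u(u-t)}$. With Lemma 6(b), these bounds show that $T/u\xrightarrow{P}1$, and that the probability of $T$ lying outside

$$\mathcal T=[(1-\eta/4)u,\ (1+\eta/4)u]$$

is negligible.

For low $j$ and $t\in\mathcal T$ we have $\chi(x_j)\le c_0e^{-3\eta u^2/4}e^{x_j}$. Hence $\sup_{t\in\mathcal T}\sum_{j\text{ low}}\chi(x_j)$ has mean at most $c_0ke^{-\eta u^2/2}$. For a small $c>0$, the event

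$$\mathcal G=\Big\{\text{every close pair contains a low index, and }\sup_{t\in\mathcal T}\sum_{j\text{ low}}\chi(x_j)\le n^{-c}\Big\}$$

therefore has a complement of negligible probability.

Fix $L\ge1$, and let $t\in\mathcal T$ and $M(t)\le2$. Then all $x_j\le C\ln k$, so all $\xi_j\le(1+\eta)u$. If in addition $y_j\ge-L$, then $j$ is not low and $y_j$ lies between $x_j/2$ and $2x_j$. Consequently

$$\sum_{j:\,y_j\ge-L}(1+|y_j|)^L\le Ck,\qquad\sum_{j:\,y_j\ge-L}(1+|y_j|)^L\,\frac{\chi(x_j)}k\le C\ln^Lk.\tag{6}$$

A *test function* is a measurable $g$ that, for some $L\geq 1$, vanishes below $-L$ and satisfies $|g(y)|\le L(1+|y|)^L$. Define

$$\mu_0(g)=\int g(y)e^{-y}dy,\qquad\mu_1(g)=\int yg(y)e^{-y}dy,$$

$$Hg(y)=e^y\int_y^\infty g(v)e^{-v}dv,\qquad\|g\|=\sup_{y\ge-L}\frac{H|g|(y)}{(1+|y|)^L}.$$

We say that $g$ has *rank* $a\in\{0,1,2\}$ if $\mu_p(g)=0$ for all $p<a$. In that case $H^ag$ vanishes below $-L$, and

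$$g(y)e^{-y}=(-d/dy)^a\big(e^{-y}H^ag(y)\big).\tag{7}$$

Fix bounded functions $\psi_0,\psi_1$ supported in $[-1,1]$ with $\mu_p(\psi_{p'})=\mathbf 1\{p=p'\}$. Then $g^\circ=g-\mu_0(g)\psi_0-\mu_1(g)\psi_1$ has rank 2. Since $|\mu_0(g)|+|\mu_1(g)|\le C\|g\|$, we have $|H^2g^\circ(y)|\le C\|g\|(1+|y|)^L$.

Finally, put $Y_j=\Lambda(\xi_j)-\Lambda(T)$.

**Lemma 7.** *For fixed $m$ and $L$, uniformly in the test functions $g_1,\dots,g_m$,*

$$\Big|\mathbb E\Big[\mathbf 1\{T\in\mathcal T\}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{l=1}^mg_l(Y_{i_l})\Big]\Big|\le Ck^m\prod_{l=1}^m\big(|\mu_0(g_l)|+\kappa_1|\mu_1(g_l)|+\kappa_2\|g_l\|\big)+O(n^{-c}).$$

*Proof.* Tuples containing a close pair contribute only outside $\mathcal G$, so by (6) their total contribution is negligible. For the other tuples, split each $g_l$ into $\mu_0(g_l)\psi_0$, $\mu_1(g_l)\psi_1$ and $g_l^\circ$, and expand the product. It then suffices to prove the bound $Ck^m\prod_l\kappa_{a_l}+O(n^{-c})$ when $g_l$ has rank $a_l$ and $|H^{a_l}g_l(y)|\le(1+|y|)^L$.

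**Conditioning.** Fix $I=(i_1,\dots,i_m)$ without close pairs. The covariance matrix of $z=(\xi_{i_1},\dots,\xi_{i_m})$ is $\Sigma_I=\mathrm{Id}+O(\rho)$. Write

$$\xi_j=\xi_j^\perp+\sum_lb_{jl}z_l,\qquad(b_{jl})_l=(r_{ji_l})_l\,\Sigma_I^{-1},$$

where $\xi^\perp$ is independent of $z$. Then $b_{i_ll'}=\mathbf 1\{l=l'\}$, and $|b_{jl}|\le C$ for all $j$. If $j\notin I$ is close to no element of $I$, then $|b_{jl}|\le C\rho$.

The density of $z$ with respect to the standard Gaussian measure is

$$\Psi(z)=(\det\Sigma_I)^{-1/2}\exp\big(-\tfrac12z^\top(\Sigma_I^{-1}-\mathrm{Id})z\big).$$

Change variables to $v_l=\Lambda(z_l)-\Lambda(t)$, and integrate by parts using (7). The term indexed by $I$ becomes

$$\mathbb E\int_{\mathcal T}\overline\Phi(t)^m\int\partial_v^{a}(\Psi w_t)\prod_lH^{a_l}g_l(v_l)e^{-v_l}\,dv\,dt,\tag{8}$$

where $a=(a_1,\dots,a_m)$ and the expectation is over $\xi^\perp$. There are no boundary terms, because $w_t$ vanishes when some $v_l$ is large.

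**Derivatives.** On the support of the integrand, $z_l\asymp u$ and no $i_l$ is low. The gradient of $\ln\Psi$ is $O(\rho u)$ and its Hessian is $O(\rho)$. Hence $|\partial_z^p\Psi|\le C(u\Delta)^{|p|}\Psi$ for every multi-index $p\le a$.

Suppose $\xi\in\mathcal G$. The indices close to an element of $I$ are then low, and their total $\chi$-weight is at most $n^{-c}\le\rho^{2m}$. So for $0\ne p\le a$,

$$|\partial_z^pM(t)|+|\partial_z^pM_1(t)|\le Cu^{|p|}\Big(\rho^{|p|}+\sum_l\mathbf 1\{p_l=|p|\}\frac{\chi(x_{i_l})}k\Big).$$

Each derivative falling on $\omega$ costs a factor $\varepsilon^{-1}$, and $\chi(x_{i_l})/k\le2$. The chain and product rules therefore give

$$|\partial_z^p(\Psi w_t)|\le C\Psi\bar w_t\,u^{|p|}\prod_{l:\,p_l\ge1}\varepsilon^{-2}\Big(\Delta^{p_l}+\frac{\chi(x_{i_l})}k\Big).$$

Since $dz_l/dv_l=O(u^{-1})$ and $d^2z_l/dv_l^2=O(u^{-3})$, it follows that

$$|\partial_v^a(\Psi w_t)|\le C\Psi\bar w_t\prod_{l:\,a_l\ge1}\varepsilon^{-2}\Big(\Delta(\Delta+1/s)^{a_l-1}+\frac{\chi(x_{i_l})}k\Big).\tag{9}$$

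For $\xi\notin\mathcal G$, using only $|b_{jl}|\le C$ gives the bound $C\Psi\bar w_t\varepsilon^{-2m}$ instead.

**Summation.** Insert these bounds into (8). The factor $\Psi$ turns the integral back into an expectation under the law of $\xi$, so we may sum over $I$ inside the expectation.

On $\mathcal G$, by (6) and (9), the sum over $i_l$ contributes a factor of at most $Ck\kappa_{a_l}$. Here we use $\varepsilon^{-2}\ln^Lk\le k^{1/4}$. The integral of $\bar w_t$ is at most 2. The complement of $\mathcal G$ contributes at most $C(k\varepsilon^{-2})^mP(\mathcal G^c)$, which is negligible. ∎

### 4.3 Limit theorems for the excesses

For a test function $g$ put

$$N(g)=\mathbf 1\{T\in\mathcal T\}\sum_jg(Y_j),\qquad\nu_0=N(\psi_0)/k,\qquad\nu_1=N(\psi_1)/k.$$

By (6), $|N(g)|/k$ is bounded by a constant depending only on $g$.

**Lemma 8.** *(a) $N(g)/k\xrightarrow{P}\mu_0(g)$ for every test function $g$.*

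*(b) If $g$ has rank $a\in\{1,2\}$ and $\sqrt k\,\kappa_a\to0$, then $k^{-1/2}N(g)$ is asymptotically normal with mean $0$ and variance $\mu_0(g^2)$.*

*Proof.* (a) For $g$ of rank 1, Lemma 7 gives

$$\mathbb E(N(g)/k)^2\le C(1/k+\kappa_1^2)\to0.\tag{10}$$

Hence $N(g)/k=\nu_0\,\mu_0(g)+o_P(1)$ for every test function. It remains to prove $\nu_0\xrightarrow{P}1$, for which we show that large $|x_j|$ contribute little to $M(T)$.

In this proof $x_j=u(\xi_j-T)$. For fixed $U$, the threshold $T$ is a smooth function of $\xi$, with

$$\partial T/\partial\xi_i=\pi_i:=\chi'(x_i)\Big/\sum_j\chi'(x_j)\le4\chi(x_i)/k .$$

Let $h(x)=x\chi(x)$. Gaussian integration by parts gives $\mathbb E\sum_jS_j=0$, where

$$S_j=\frac{\xi_j}u\,h(x_j)-\Big(1-\sum_ir_{ij}\pi_i\Big)h'(x_j).$$

Work on $\mathcal G'=\mathcal G\cap\{T\in\mathcal T\}$, and let $j$ not be low. Then $\xi_j/u\in[0.9,1.1]$ and $\sum_ir_{ij}\pi_i=\pi_j+O(\rho)$. The latter is at least $-o(1)$, and it is $o(1)$ if $x_j<0$. Now $h'=\chi\cdot(1+x\chi'/\chi)$ is positive for $x\ge0$, and $\chi'/\chi$ tends to $1/2$ at $+\infty$ and to $2$ at $-\infty$. Therefore

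$$S_j\ge\chi(x_j)(|x_j|/4-C).$$

The other terms, those with $j$ low or arising outside $\mathcal G'$, have negligible total expectation. Indeed, $x_j\le C\ln k$ always holds, so

$$|S_j|\le C(1+\max_i|\xi_i|)\big(\chi(x_j)\ln n+n^{-2}\big).$$

The sum of $\chi(x_j)$ over these terms is at most $n^{-c}$ on $\mathcal G'$ and at most $2k$ elsewhere, and the Cauchy–Schwarz inequality applies. We conclude that

$$\mathbb E\Big[\mathbf 1_{\mathcal G'}\,\frac1k\sum_{j\text{ not low}}|x_j|\chi(x_j)\Big]\le C.\tag{11}$$

Let $\varphi$ be continuous with compact support, with $0\le\varphi\le\chi$ and $\varphi=\chi$ on $[-K,K]$. Only $O(k)$ indices have $x_j$ or $Y_j$ in its support. For them $Y_j-x_j\xrightarrow{P}0$ uniformly, because $T/u\xrightarrow{P}1$. Hence

$$k^{-1}\sum_j\varphi(x_j)=\nu_0\,\mu_0(\varphi)+o_P(1).$$

On $\mathcal G'$, by (11), the left side differs from $M(T)=1+o(1)$ by at most $C/K+o(1)$ in mean. Letting $K\to\infty$ gives $\nu_0\xrightarrow{P}1$.

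(b) Expand $\mathbb E(k^{-1/2}N(g))^m$ over the partitions of $\{1,\dots,m\}$ that record which indices coincide, and apply Lemma 7. A singleton contributes a factor $O(\sqrt k\kappa_a)=o(1)$. A block of size $p\ge2$ contributes $O(k^{1-p/2})$. So only pairings survive. Each pairing contributes $\mathbb E(N(g^2)/k)^{m/2}+o(1)$, which tends to $\mu_0(g^2)^{m/2}$ by (a) and boundedness. These are the moments of the stated normal law. ∎

**Lemma 9.** *We have $D-d=O_P(\kappa_1+k^{-1/2})$ and*

$$\sqrt k(R-D/d)\xrightarrow{d}N\big(0,\,1+1/(2d^2)\big).\tag{12}$$

*Under (2), $\sqrt k(R-1)$ and $\sqrt k(D-d)$ converge jointly to independent centred normal variables with variances $1$ and $1/2$.*

*Moreover, $\max_iZ_i=O_P(\ln k)$, the empirical moments of the $Z_i$ are $O_P(1)$, and their empirical distribution converges in probability to the standard exponential law.*

*Proof.* Put $G(g)=k^{-1/2}N(g^\circ)$, $G_y=G(\mathbf 1_{(y,\infty)})$ and $\overline N(y)=N(\mathbf 1_{(y,\infty)})/k$. With $\nu=\nu_0+\nu_1$ and $b=\nu_1/\nu$ we have the identity

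$$\overline N(y)=\nu e^{-y}(1+by)+k^{-1/2}G_y.\tag{13}$$

By Lemma 8(a) and (10), $\nu\xrightarrow{P}1$ and $b=O_P(\kappa_1+k^{-1/2})$. So $b^2=o_P(k^{-1/2})$ by (5). By Lemma 8(b) and (5), each $G(g)$ is $O_P(1)$.

We next show that $G_y$ is asymptotically equicontinuous on $[-1,1]$. Take two points at distance $h\ge1/k$. The increment of $G_y$ between them is $k^{-1/2}N(g)$, where $g$ is bounded, has rank 2, is supported in $[-1,1]$, and satisfies $\int|g|\le Ch$. Expand the fourth moment as in Lemma 8(b). A singleton contributes $O(\sqrt k\kappa_2h)=O(h)$, and a block of size $p\ge2$ contributes $O(k^{1-p/2}h)$. The fourth moment is thus $O(h^2+h/k)=O(h^2)$.

By Kolmogorov's criterion, the linear interpolation of $G_y$ on the grid $k^{-1}\mathbb Z$ is tight in $C[-1,1]$. Since $\overline N$ is monotone, $G_y$ lies between its values at the two adjacent grid points, up to $O(k^{-1/2})$. This proves the equicontinuity.

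Let $Y'$ and $Y''$ be the $(k+1)$-th and $(2k+1)$-th largest of the $Y_j$. On $\{T\in\mathcal T\}$,

$$\overline N(Y')=1,\qquad\overline N(Y'')=2,\qquad D=Y'-Y'',\qquad R=\int_{Y'}^\infty\overline N(y)\,dy.$$

By Lemma 8(a), $Y'\xrightarrow{P}0$ and $Y''\xrightarrow{P}-d$. Together with (6), the bound $x_j\le C\ln k$ and Lemma 8(a), this gives the last assertion of the lemma.

Write $\doteq$ for equality up to $o_P(k^{-1/2})$. By (13) and equicontinuity,

$$\nu e^{-Y'}(1+bY')\doteq1-k^{-1/2}G_0,\qquad\nu e^{-Y''}(1+bY'')\doteq2-k^{-1/2}G_{-d}.$$

Writing $R=N(y_+)/k-\int_0^{Y'}\overline N$ and using (13) again gives

$$R\doteq\nu e^{-Y'}(1+bY'+b)+k^{-1/2}G(y_+).$$

Take the logarithm of the ratio of the first two relations, and substitute the first into the third. Since $b^2\doteq0$, we obtain

$$R-1\doteq b+k^{-1/2}G(f_1),\qquad D-d\doteq bd+k^{-1/2}G(f_2),\tag{14}$$

where $f_1(y)=(y-1)\mathbf 1\{y>0\}$ and $f_2(y)=\mathbf 1\{y>0\}-\frac12\mathbf 1\{y>-d\}$. This gives the bound on $D-d$. Both functions have rank 1, and

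$$\mu_1(f_1)=1,\quad\mu_1(f_2)=d,\quad\mu_0(f_1^2)=1,\quad\mu_0(f_2^2)=\tfrac12,\quad\mu_0(f_1f_2)=0.$$

The term $b$ cancels from $R-D/d$, and $f_1-f_2/d$ has rank 2. Hence $R-D/d\doteq N(f_1-f_2/d)/k$, and Lemma 8(b) gives (12).

Under (2) we have $b\doteq\nu_1$, so (14) becomes $R-1\doteq N(f_1)/k$ and $D-d\doteq N(f_2)/k$. Apply Lemma 8(b) with $a=1$ to linear combinations of $f_1$ and $f_2$. ∎

### 4.4 Proofs of Theorems 1 and 3

The next lemma does not involve the dependence structure.

**Lemma 10.** *Let $F=F_0$ satisfy Condition 2. Suppose that $\zeta$, $D-d$, $\max Z_i/s$ and $A|\zeta|\max Z_i$ tend to zero in probability, and that $k^{-1}\sum Z_i^3=O_P(1)$.*

*(a) $\tilde R_{k,n}=R\,\big(1+(\vartheta-1+o_P(1))\zeta\big)$.*

*(b) $\widehat R_{k,n}=Rd/D+O_P\big(A(|\zeta|+|D-d|)\big)$.*

*(c) If $\gamma>0$ and the empirical distribution of the $Z_i$ tends to the standard exponential law, then*

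$$\widehat R_{k,n}=R-\Big(\frac\gamma{(1+\gamma)(2^\gamma-1)}+o_P(1)\Big)(D-d)+O_P(|\zeta|).$$

*Proof.* (a) The statistic $\tilde R_{k,n}$ is the mean of the numbers $\tilde Z_i$ defined by

$$\int_0^{\tilde Z_i}V'(s+v)\,dv=\int_0^{Z_i}V'(\tau+v)\,dv.$$

Uniformly for $v=o(s)$, Condition 2 gives $V'(s+v)\sim V'(s)$ and $V'(\tau+v)/V'(s+v)=1+(\vartheta-1+o_P(1))\zeta$. Hence $\tilde Z_i=Z_i(1+(\vartheta-1+o_P(1))\zeta)$ uniformly in $i$.

(b) Let $q=e^V$ and $\Gamma=q''/q'=V'+V''/V'$. On $[s/2,2s]$, Condition 2 gives

$$|\Gamma|\le CA,\qquad|\Gamma'|\le CA/s,\qquad\Gamma\ge-C/s.$$

Put

$$Q_x(z)=\frac{q(x+z)-q(x)}{q'(x)}=zK_x(z),\qquad K_x(z)=\int_0^1\exp\Big(\int_0^{vz}\Gamma(x+y)\,dy\Big)dv.$$

When $x$ and $x+z$ lie in $[s/2,2s]$, we have $|\partial_z\ln K_x(z)|\le CA$ and $|\partial_x\ln K_x(z)|\le CA|z|/s$. The lower bound on $\Gamma$ gives

$$Q_s(z)/Q_s'(z)\le Cz,\qquad0<z\le s.\tag{15}$$

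The statistic $\widehat R_{k,n}$ is the mean of the numbers $\widehat Z_i$ defined by $Q_s(\widehat Z_i)=Q_\tau(Z_i)Q_s(-d)/Q_\tau(-D)$. Thus

$$\ell_i:=\ln\frac{Q_s(\widehat Z_i)}{Q_s(Z_i)}=\ln\frac{Q_s(-d)}{Q_s(-D)}+O\big(A|\zeta|(1+Z_i)\big).\tag{16}$$

The first term on the right is $O(|D-d|)$, so $\max_i|\ell_i|\xrightarrow{P}0$. By (15), $|\ln(\widehat Z_i/Z_i)|\le C|\ell_i|$. Substituting $Q_s(z)=zK_s(z)$ into (16) now yields

$$\ln\frac{\widehat Z_iD}{Z_id}=O\big(A|\widehat Z_i-Z_i|+A|D-d|+A|\zeta|(1+Z_i)\big)=O\big(A(|\zeta|+|D-d|)(1+Z_i)^2\big).$$

The left side tends to zero uniformly, so we may exponentiate. Averaging over $i$ gives (b).

(c) Now $Q_s(z)\to(e^{\gamma z}-1)/\gamma$ locally uniformly, together with its derivative. The first term on the right of (16) therefore equals $-(\gamma/(2^\gamma-1)+o_P(1))(D-d)$.

By the mean value theorem, $\widehat Z_i-Z_i=\ell_i\,(Q_s/Q_s')(Z_i^*)$, where $Z_i^*/Z_i\xrightarrow{P}1$ uniformly. By (15) and the moment assumption, the mean of $(Q_s/Q_s')(Z_i^*)$ tends to

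$$\int_0^\infty\gamma^{-1}(1-e^{-\gamma z})e^{-z}dz=\frac1{1+\gamma}.$$

This proves (c). ∎

Under (2) we have $\zeta=o_P(k^{-1/2})$, and under (3) we have $A\zeta=o_P(k^{-1/2})$, by Lemma 6(c). Together with Lemma 9, this verifies the assumptions of Lemma 10 in both cases.

*Proof of Theorem 1.* By Lemma 10(a), $\tilde R_{k,n}=R+o_P(k^{-1/2})$. Apply Lemma 9. ∎

*Proof of Theorem 3.* If $\gamma>0$, then (3) implies (2), and the result follows from Lemmas 10(c) and 9.

If $\gamma=0$, then $A\to0$. By (5) and Lemmas 6 and 9,

$$A(|\zeta|+|D-d|)=O_P\big(A(\kappa_1+k^{-1/2})\big)=o_P(k^{-1/2}).$$

Lemma 10(b) gives $\widehat R_{k,n}-1=(d/D)(R-D/d)+o_P(k^{-1/2})$, and (12) completes the proof. ∎

### 4.5 Proofs of Corollaries 2 and 4

Compare $X_i=u_F(e^{E_i})$ with $X_i^0=u_0(e^{E_i})$, and note that $E_{(n-2k)}\xrightarrow{P}\infty$. The inequalities below hold for all $i>n-k$ with probability tending to one.

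Under $C_0(F,F_0)$ we have $X_{(i)}/X_{(n-k)}\le X^0_{(i)}/X^0_{(n-k)}$. If $u_F\circ u_0^\leftarrow$ is eventually concave, then

$$\frac{X_{(i)}-X_{(n-k)}}{X_{(n-k)}-X_{(n-2k)}}\le\frac{X^0_{(i)}-X^0_{(n-k)}}{X^0_{(n-k)}-X^0_{(n-2k)}}.$$

Each statistic is nondecreasing in the corresponding ratios, so the bounds by $\alpha$ follow from Theorems 1 and 3.

Under $C_\delta(F_0,F)$, the statistic $\tilde R_{k,n}$ is at least the value it would take for $F=F_0$ with each $Z_i$ replaced by $(1+\delta)Z_i$. By the proof of Lemma 10(a), that value is $(1+\delta)R(1+o_P(1))$, which tends to $1+\delta$. ∎

### 4.6 Proof of Theorem 5

The assumptions imply (1), $\rho\to0$ and $1/s=o(\rho)$.

**The arrays.** Let $B=\lceil e^{\rho s/4}\rceil$, and define $w$ by $\overline\Phi(w)=1/B$. Then $w\sim\sqrt\rho\,u/2$. Take $n_0=o(n)$ of the $\xi_i$ independent of each other and of all the rest; the value of $n_0$ is chosen below. Split the remaining indices into $B$ groups of sizes $n_b\sim n/B$. In group $b$ put

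$$\xi_i=\sqrt\rho\,W_b+\sqrt{1-\rho}\,W_i',$$

where all $W_b$ and $W_i'$ are independent standard normal. These groups form a two-level generalized random energy model [15]. Condition 1 holds with $\bar r(j)=\sup_{n>j}\rho(n)$.

Given $W=(W_1,\dots,W_B)$, the $E_i$ are independent. The expected number of them above $x$ is

$$m(x)=n_0e^{-x}+\sum_{b=1}^Bn_be^{-g(x,W_b)},\qquad g(x,v)=\Lambda\Big(\frac{z-\sqrt\rho\,v}{\sqrt{1-\rho}}\Big),\quad z=\Lambda^{-1}(x).$$

Differentiating and using the expansions of Section 4.1 gives, uniformly in $x\ge s/2$ and $|v|\le2w$,

$$\partial_xg=1+\rho-\sqrt\rho\,v/z+o(\rho),\qquad\partial_x^2g=O(\rho/s)=o(\rho^2).\tag{17}$$

For $x\sim s$ we also have $\partial_vg=-(2+o(1))w$ and $g(x,w)=x+o(\rho s)$. Since $\max_b|W_b|=w(1+o_P(1))$, (17) shows that

$$\min_b\partial_xg(x,W_b)\ge1+\rho/2-o_P(\rho)\qquad\text{uniformly in }x\ge s(1-o(1)).\tag{18}$$

Define $x_*$ by $g(x_*,w)=s-\ln B$, so that $x_*=s(1-\rho/4+o(\rho))$. Then

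$$\frac1k\sum_bn_be^{-g(x_*,W_b)}=(1+o(1))\sum_be^{(2+o_P(1))w(W_b-w)}.\tag{19}$$

The right side is bounded away from $0$ and $\infty$ in probability. Indeed, $w(\max_bW_b-w)=O_P(1)$, the expected number of $W_b$ above $w$ is 1, and

$$\mathbb E\sum_be^{3w(W_b-w)/2}\mathbf 1\{W_b\le w\}\le2B\,\Phi'(w)/w=O(1).$$

For (i) take $n_0=0$. For (ii) take $n_0=\lfloor ke^{x_*}\rfloor$, which is $o(n)$ because $\rho s\to\infty$.

**Reduction to the function $m$.** Define $x_1,x_2$ by $m(x_1)=k$ and $m(x_2)=2k$. By (17), $(\ln m)'=-1+O_P(\rho)$ on $[s/2,\infty)$. With (19), this gives

$$x_1=x_*+O_P(1),\qquad x_1-x_2=d+O_P(\rho).$$

Given $W$, both the number of $E_i$ above $x$ and the sum $\sum_i(E_i-x)_+$ have variance $O(m(x))$. Chebyshev's inequality therefore gives

$$\tau=x_1+O_P(k^{-1/2}),\quad D=x_1-x_2+O_P(k^{-1/2}),\quad R=\frac1k\int_{x_1}^\infty m(x)\,dx+O_P(k^{-1/2}).\tag{20}$$

In particular $\zeta=-\rho/4+o_P(\rho)$. Markov's inequality gives $\max Z_i=O_P(\ln k)$ and $k^{-1}\sum Z_i^3=O_P(1)$. Since $\rho\ln k\to0$, Lemma 10 applies.

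**Part (i).** Here $k^{-1/2}=o(\rho)$. By (18) and (20), $R\le1-\rho/2+o_P(\rho)$. Lemma 10(a) then gives

$$\tilde R_{k,n}\le1-(1+\vartheta)\rho/4+o_P(\rho),$$

and the claim follows from $\sqrt k\,\rho\to\infty$.

**Part (ii).** Here $k^{-1/2}=o(\rho^2)$. Let $\pi(x)=n_0e^{-x}/m(x)$ be the share of the independent group. By (17) and (19), $\inf_{[x_2,x_1]}\pi(1-\pi)$ is bounded away from zero in probability.

Weight the $B+1$ terms of $m$ by their shares. Then $(\ln m)''$ equals the variance of their logarithmic slopes minus the mean of $\partial_x^2g$. The independent group has slope $-1$, and the other groups obey (18). Hence

$$(\ln m)''\ge\pi(1-\pi)\rho^2/4-o_P(\rho^2)\qquad\text{uniformly on }[x_2,\infty).$$

Put $\beta_1=-(\ln m)'(x_1)$, which tends to 1. Taylor's formula for $\ln m$ on the two sides of $x_1$ gives

$$\frac1k\int_{x_1}^\infty m(x)\,dx\ge\frac1{\beta_1}-o_P(\rho^2),\qquad\frac d{x_1-x_2}\ge\beta_1+c_n\rho^2-o_P(\rho^2),$$

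where $c_n>0$ is bounded away from zero in probability. By (20),

$$Rd/D\ge1+c_n\rho^2/2-o_P(\rho^2).$$

The remainder in Lemma 10(b) is $O_P(A\rho)=o_P(\rho^2)$. Since $\sqrt k\,\rho^2\to\infty$, we conclude that $\sqrt k(\widehat R_{k,n}-1)\xrightarrow{P}+\infty$. ∎
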